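# One feedback loop is enough: random connectivity decouples rank from task dimension in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained recurrent neural networks (RNNs) are often described as a random matrix plus a low-rank change, and the rank of the change is read as the dimension of the task. We prove that in large tanh networks with Gaussian random connectivity of any nonzero strength, including the chaotic range, rank one suffices for tasks of every dimension. Started from a prescribed state, such a network simulates any bounded, input-affine $C^1$ dynamical system for all time, up to an arbitrarily small persistent disturbance. The input and feedback vectors stay random, and gradient flow on finitely many teacher-forced trials finds the remaining weights. Their norms do not grow with network size, although they may be large. In contrast, storing $d$ analog values indefinitely requires rank $d$ without random connectivity. It requires rank at least $d-1$ in large networks whose other parameters are bounded and independent of the random part. When the random part has operator norm below one, the dimension of this task gives a lower bound on the sum of the singular values of the change.

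## 1 Introduction

Much of our understanding of computation in RNNs rests on a correspondence between connectivity and dynamics. A network with connectivity of rank $R$ has $R$ recurrent latent variables, and with enough neurons it can approximate $R$-dimensional dynamics [2, 3]. Tasks can therefore be compared by the smallest rank that solves them [4].

Networks trained from a random initialization are not of this form. Schuessler et al. [1] found that their connectivity is

$$W=W_0+\Delta W,$$

where $W_0$ is the full-rank initial matrix and $\Delta W$ has low effective rank. This rank varied between tasks, and performance depended on correlations between the two terms. They asked for a notion of task dimension that would determine the minimal rank a task needs.

Here we show that, if the size and the norm of the network may depend on the task, this minimal rank is at most one. The result holds for every nonzero strength of $W_0$ and every bounded, input-affine $C^1$ task. It uses a prescribed initial state and allows an arbitrarily small disturbance of the task dynamics. It is valid on an unlimited time horizon, so it covers permanent memory.

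A random network with a rank-one change is also the single-loop architecture of echo-state and FORCE learning [6, 7]. The closest universality theorems for such loops use a nonlinear feedback function [8] or a specially structured reservoir [9]. Our theorem applies to a dense Gaussian matrix, identical neurons and a linear readout.

We first state the theorem and explain its mechanism. We then study analog working memory and show which constraints a task does impose. Without randomness, or without correlations, the required rank grows with the number of stored values.

## 2 Training rank-one changes on tasks of any dimension

**Tasks.** A task consists of a system

$$\dot{\mathbf y}=f(\mathbf y)+F(\mathbf y)\,\mathbf u(t),\qquad \mathbf y(0)=0\in\mathbb R^d, \tag{1}$$

with $f$ and $F$ of class $C^1$, and a set of admissible inputs. These are measurable functions $\mathbf u:[0,\infty)\to\mathbb R^{N_{\rm in}}$ with a common bound $|\mathbf u|\le U$.

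An *$\varepsilon$-trajectory* is an absolutely continuous curve that starts at $0$ and satisfies the differential equation up to an error of norm at most $\varepsilon$ almost everywhere. The task is *bounded* if, for some $\varepsilon_0>0$, all $\varepsilon_0$-trajectories with admissible inputs stay in one fixed ball, whatever their duration.

The $d$-bit flip-flop $\dot y_i=y_i-y_i^3+u_i$ is a bounded task. So is every tanh RNN started at zero, of any size and rank.

**RNN model.** We use the model and scaling of [1], with $\phi=\tanh$:

$$\dot{\mathbf x}=-\mathbf x+(W_0+\Delta W)\phi(\mathbf x)+\sqrt N M\mathbf u,\qquad z_i=\frac{\mathbf w_i^T\phi(\mathbf x)}{\sqrt N}. \tag{2}$$

The output is $\mathbf z=(z_1,\dots,z_d)$. The entries of $W_0$ are drawn from $\mathcal N(0,g^2/N)$. Those of the input matrix $M$ and of a feedback vector $\mathbf a$ are drawn from $\mathcal N(0,1/N)$. All are independent, and none is trained. We take

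$$\Delta W=K\,\mathbf a\,\mathbf w_0^T,\qquad \mathbf x(0)=6K\sqrt N\,\mathbf a. \tag{3}$$

Thus one extra readout $z_0$ is fed back with gain $K$, through the term $K\sqrt N\mathbf a\,z_0$. A nonzero initial state is needed for general tasks, because from $\mathbf x(0)=0$ the output is an odd function of the input.

We write $\|\cdot\|$ for the operator norm and $\operatorname{rms}(\mathbf x)=|\mathbf x|/\sqrt N$. "With high probability" means with probability tending to one as $N\to\infty$. A *perturbation of size $\varepsilon_1$* adds a vector to $\mathbf x(0)$ and a measurable signal to the right-hand side of the differential equation in (2), both with rms at most $\varepsilon_1$.

**Training and initialization.** In a teacher-forced trial, a prescribed signal replaces $z_0$ in the feedback term. Each trial $k$ has a target $\hat z_i^{(k)}$ for the final value $z_i^{(k)}$ of each readout. The vectors $\mathbf w_0,\dots,\mathbf w_d$ start at zero and follow gradient flow, in learning time $\tau$, on a squared loss with tolerance $\nu$:

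$$L=\sum_k\sum_{i=0}^d\Big(\big|z_i^{(k)}-\hat z_i^{(k)}\big|-\nu\Big)_+^2. \tag{4}$$

After training, the loop is closed.

**Theorem 1 (rank one suffices).** *Fix $g>0$, a bounded task and $\varepsilon>0$. There are positive constants $K,B,\nu,\tau_0,\varepsilon_1$ and a finite set of teacher-forced trials with targets, none depending on $N$ or on the random weights, such that the following holds with high probability.*

*After any learning time $\tau\ge\tau_0$, we have $\|\Delta W\|\le B$ and $|\mathbf w_i|\le B$. For every admissible input and every perturbation of size $\varepsilon_1$, there is an $\varepsilon$-trajectory $\mathbf y$ of the task such that the network (2), (3) satisfies*

$$|\mathbf z(t)-\mathbf y(t)|\le\varepsilon\qquad\text{for all }t\ge0.$$

One event covers all inputs and all times. Hence any behavior of the task that survives small disturbances is reproduced indefinitely by a network of finite size. The theorem includes $g>1$, where the untrained network is chaotic [5].

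## 3 Analytical results on the mechanism

The proof has two parts. The first identifies what a linear readout can extract from the random network. The second shows that this is enough to simulate any task. Full proofs are in the supplementary.

**Strong feedback leaves few neurons responsive.** Define the filtered feedback and the filtered input by

$$\dot s=-s+z_0,\quad s(0)=6,\qquad\qquad \dot{\mathbf v}=-\mathbf v+\mathbf u,\quad \mathbf v(0)=0.$$

Prescribing a teacher signal is the same as prescribing $s$. We will keep $s$ in $[1,7]$. For large $K$, only a fraction of order $1/K$ of the neurons is then unsaturated. Random interactions within such a small group are weak, whatever the value of $g$. This is a strong form of the suppression of chaos by input [14].

**Writing and reading through the random connectivity.** Although $s$ is a scalar, different neurons respond to it with different nonlinear tuning curves. The matrix $W_0$ sends each response pattern into a new direction of state space, where the leak integrates it. A readout correlated with $W_0$ can recover these integrals. It can also multiply them by functions of the current drive, because the slope $\phi'$ depends on that drive.

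The available readouts therefore include the functionals

$$\mathcal T(t)=A_0\big(s(t),\mathbf v(t)\big)+\sum_{j=1}^JA_j\big(s(t),\mathbf v(t)\big)\int_0^te^{-(t-t')}G_j\big(s(t')\big)\,dt', \tag{5}$$

where $J$ is arbitrary and $A_j,G_j$ are continuous. Call a trial *$\Lambda_1$-regular* if $|\mathbf u|\le U$ and $s$ is $\Lambda_1$-Lipschitz with values in $[1,7]$. Its duration is unrestricted.

**Proposition 2.** *Fix $g,\Lambda_1,\nu>0$ and finitely many functionals (5). There are $K,B_0,\tau_0,\varepsilon_1>0$ and a finite set of $\Lambda_1$-regular trials such that the following holds with high probability. Readouts trained on these trials for a time $\tau\ge\tau_0$, with the functionals as targets, have norm at most $2B_0$. They reproduce their functionals within $3\nu$ on every $\Lambda_1$-regular trial, under every perturbation of size $\varepsilon_1$.*

**Computing with dwell times.** The functionals (5) are affine in the stored integrals, and all writing passes through one scalar. To obtain nonlinear dynamics in many variables, we let $s$ sweep rapidly back and forth. Let $r(s)=(s-5)_+-(3-s)_+$, which vanishes on $[3,5]$. Consider

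$$\begin{aligned}
\dot s&=\Phi+n(t),\qquad \Phi=\omega\big[c+\mathbf k(s)\cdot(1,\mathbf Y,\mathbf v)\big]+\Lambda\big[r(s)-\tfrac43r(s)^3\big],\\
\dot c&=-c-\omega\, r(s),\\
\dot{\mathbf Y}&=-\mathbf Y+\mathbf G(s),
\end{aligned} \tag{6}$$

started at $(s,c,\mathbf Y)=(6,0,0)$. Here $n$ is a readout error. Both $s+\Phi$ and the coordinates of $\mathbf Y$ have the form (5).

The pair $(s,c)$ is a fast van der Pol oscillator with a dead zone. Inside the zone, the stored state $\mathbf Y$ changes the speed of $s$. The time spent near a given value of $s$ is inversely proportional to that speed, so it depends nonlinearly on $\mathbf Y$. During this time the vector $\mathbf G(s)$ is written into memory. Each short interval of $s$ thus acts as a hidden unit whose activation is a dwell time.

**Proposition 3.** *Let $H$ be $C^1$, let $\varepsilon'>0$, and let $\mathcal V$ be a set of $2U$-Lipschitz signals bounded by $U$. Suppose all $\varepsilon'$-trajectories of $\dot{\mathbf Y}=H(\mathbf Y,\mathbf v)$ with $\mathbf v\in\mathcal V$ stay in one fixed ball. Then there are Lipschitz functions $\mathbf k,\mathbf G$ and constants $\Lambda,\omega$ with the following property. For every $\mathbf v\in\mathcal V$ and every measurable $n$ with $|n|\le1$, the solution of (6) exists for all time, $s$ stays in $[1,7]$, and $\mathbf Y$ stays within $\varepsilon'$ of an $\varepsilon'$-trajectory.*

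## 4 Beyond rank: what the task does constrain

**Analog working memory.** The network receives $\mathbf u=\boldsymbol\xi$ for $0\le t\le1$ and no input afterwards, where $\boldsymbol\xi$ lies in the unit ball of $\mathbb R^d$. The initial state does not depend on $\boldsymbol\xi$. We say that the network *stores $d$ values* with error $\varepsilon\in(0,1)$ if

$$|\mathbf z(t)-\boldsymbol\xi|\le\varepsilon\qquad\text{for all }t\ge1\text{ and all }\boldsymbol\xi.$$

In the next two theorems, $\Delta W$, $M$, $\mathbf x(0)$ and the readout matrix $V=(\mathbf w_1,\dots,\mathbf w_d)$ need not have the form used in Section 2.

**Theorem 4.** *Suppose that a network (2), with arbitrary weights, stores $d$ values with error $\varepsilon<1$.*

*(a) If $W_0=0$, then $\operatorname{rank}\Delta W\ge d$.*

*(b) If $\|W_0\|<1$, then the $d$ largest singular values of $\Delta W$ sum to at least $(1-\|W_0\|)\,d$.*

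*(c) If $\|W_0\|<1$ and $\operatorname{rank}\Delta W<d$, then at every time $t>1$,*

$$\max_{\boldsymbol\xi}\ \operatorname{rms}\big(\dot{\mathbf x}(t)\big)\ge\frac{(1-\|W_0\|)(1-\varepsilon)}{\|V\|}.$$

For Gaussian $W_0$, the condition $\|W_0\|<1$ holds with high probability when $g<1/2$. In that range, part (c) shows that a rank below $d$ rules out activity that settles uniformly over the stored values.

**The role of correlations.** Schuessler et al. [1] tested the importance of correlations by shuffling $W_0$ while keeping the other weights. The next result covers the corresponding test in which $W_0$ is redrawn.

**Theorem 5.** *Fix $g>0$, $B$, $d\ge2$ and $\varepsilon<1$. Suppose that $(\Delta W,M,V,\mathbf x(0))$ is independent of the Gaussian matrix $W_0$, and that $\|\Delta W\|$, $\|M\|$, $\|V\|$ and $\operatorname{rms}(\mathbf x(0))$ are at most $B$. If $\operatorname{rank}\Delta W\le d-2$, then with high probability the network does not store $d$ values with error $\varepsilon$.*

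**Corollary 6.** *Fix $d$ and $\varepsilon\in(0,1)$. Allow any initial state of bounded rms, and require weight norms bounded independently of $N$. The smallest rank of $\Delta W$ that stores $d$ values with high probability is as follows.*

| Random connectivity | Minimal rank |
|---|---|
| $g=0$ | exactly $d$ |
| $g>0$, all other parameters independent of $W_0$ | at least $d-1$ |
| $0<g<1/2$ | exactly $1$ |
| $g\ge1/2$ | at most $1$ |

## 5 Discussion

**Summary of results.** In a large network with $g>0$ and a suitable initial state, a rank-one change simulates any bounded task of the form (1), for all time and up to a small disturbance. The random matrix supplies the memory variables, and the loop addresses them one after another. For analog memory with $d\ge3$, removing either the random matrix or its correlations with the other parameters makes rank one insufficient.

**Task dimension and rank.** For the question posed in [1], this means that task dimension alone cannot force a rank above one. A lower bound returns once the norm is limited. For $\|W_0\|<1$, Theorem 4(b) and the Cauchy–Schwarz inequality show that storing $d$ values requires

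$$\operatorname{rank}\Delta W\ \ge\ \frac{(1-\|W_0\|)^2\,d^2}{\|\Delta W\|_F^2}.$$

This suggests that the ranks observed after unconstrained training reflect a preference for small weight changes or slow activity, as well as the task.

Earlier work already indicated that rank one can do more in the presence of a full-rank matrix. A correlated rank-one term can create several outliers and fixed points [10], and one loop can place many eigenvalues of a linear network [11]. Recent studies describe high-dimensional responses in networks with low-rank structure [16] and a functional role for high-rank components [17]. A related mathematical phenomenon is the complicated dynamics produced by one nonlocal term in a scalar reaction–diffusion equation [15].

**Relation to reservoir computing.** Open-loop universality theorems concern filters with fading memory [12], which excludes permanent storage. Maass, Joshi and Sontag [8] proved that feedback overcomes this limit. Their simulation of differential equations uses a general nonlinear feedback function, which is not a rank-one weight change. Hart, Hook and Dawes [9] obtained topological conjugacy with linear feedback, for structurally stable autonomous maps and a specially structured reservoir, under an embedding hypothesis.

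To our knowledge, Theorem 1 is the first all-time universality result for input-driven tasks in a dense Gaussian network with one linear loop. The idea of replacing many units by time slots of a single signal comes from delay-based reservoirs [13]. Our construction has no delay line and generates its own clock.

**Limitations.** We have not estimated the constants or the required network size, and we expect them to be large. The solutions are strongly saturated and oscillate quickly. Training uses designed teacher signals, and we do not claim that unconstrained backpropagation finds the same solutions. The output follows an $\varepsilon$-trajectory, which for a sensitive task can depart from the exact trajectory. The optimal trade-off between rank and norm remains open.

## Broader impact

This work is mathematical and uses no data. Its practical relevance is to the interpretation of fitted network models, where a low-rank component should not by itself be taken as evidence of a low-dimensional computation.

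## References

[1] F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic, O. Barak. The interplay between randomness and structure during learning in RNNs. *NeurIPS*, 2020. arXiv:2006.11036.

[2] F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 2018.

[3] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation*, 2021.

[4] A. Dubreuil, A. Valente, M. Beiran, F. Mastrogiuseppe, S. Ostojic. The role of population structure in computations through neural dynamics. *Nature Neuroscience*, 2022.

[5] H. Sompolinsky, A. Crisanti, H. J. Sommers. Chaos in random neural networks. *Physical Review Letters*, 1988.

[6] H. Jaeger, H. Haas. Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. *Science*, 2004.

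[7] D. Sussillo, L. F. Abbott. Generating coherent patterns of activity from chaotic neural networks. *Neuron*, 2009.

[8] W. Maass, P. Joshi, E. D. Sontag. Computational aspects of feedback in neural circuits. *PLoS Computational Biology*, 2007.

[9] A. Hart, J. Hook, J. Dawes. Embedding and approximation theorems for echo state networks. *Neural Networks*, 2020.

[10] F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic, O. Barak. Dynamics of random recurrent networks with correlated low-rank structure. *Physical Review Research*, 2020.

[11] L. Logiaco, L. F. Abbott, S. Escola. Thalamic control of cortical dynamics in a model of flexible motor sequencing. *Cell Reports*, 2021.

[12] L. Grigoryeva, J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 2018.

[13] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2011.

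[14] K. Rajan, L. F. Abbott, H. Sompolinsky. Stimulus-dependent suppression of chaos in recurrent neural networks. *Physical Review E*, 2010.

[15] B. Fiedler, P. Poláčik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proceedings of the Royal Society of Edinburgh A*, 1990.

[16] Y. Wan, R. Rosenbaum. High-dimensional dynamics in low-dimensional networks. arXiv:2504.13727, 2025.

[17] I. Hawes, M. F. Nolan. High-rank connectivity scaffolds support precision and generalisation in recurrent neural networks. arXiv:2609.35207, 2026.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.

[20] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.

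[21] J. A. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

[22] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer, 1997.

[23] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

# Supplementary information

In Sections S1 and S2, $K\ge3$ is fixed before $N\to\infty$. Constants $C$ are independent of $K$, $N$ and the trial. Constants $C_K$ may depend on $K$. All constants are deterministic.

We use one fact from random matrix theory [18]: a $k\times k$ matrix of independent standard Gaussians has norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$.

## S1 The strongly driven network

Since about $N/K$ neurons are responsive, we use the normalization

$$\langle\mathbf f,\mathbf h\rangle=\frac KN\mathbf f^T\mathbf h,\qquad \|\mathbf f\|_1=\frac KN\sum_i|f_i|,\qquad \|\mathbf f\|_2=\langle\mathbf f,\mathbf f\rangle^{1/2},\qquad [\mathbf f]=\|\mathbf f\|_1+\|\mathbf f\|_2.$$

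Then $\operatorname{rms}(\mathbf f)\le[\mathbf f]\le2K\operatorname{rms}(\mathbf f)$. We write $\|\mathbf f\|_\infty=\max_i|f_i|$. Products of vectors are entrywise.

### S1.1 Random connectivity acts weakly on sparse activity

**Lemma S1.** *With high probability, every $\mathbf f\in\mathbb R^N$ admits a splitting $W_0\mathbf f=\mathbf h'+\mathbf h''$ with*

$$[\mathbf h']+\|\mathbf h''\|_\infty\le\delta[\mathbf f],\qquad \delta=C\sqrt{\log K/K}.$$

*Proof.* Let $k=\lceil N/K\rceil$, so that $1\le kK/N\le2$ for large $N$. There are at most $(eK)^{2k}$ submatrices of size $k\times k$. A union bound with $t^2=6k\log(eK)$ shows that, with high probability, all have norm at most $\delta_0=C\sqrt{\log K/K}$.

As in [19], sort the coordinates of $\mathbf f$ by decreasing modulus and cut them into blocks $\mathbf f^1,\mathbf f^2,\dots$ of size $k$. Every entry of a block is at most the mean modulus in the preceding block. Hence $\|\mathbf f^{j+1}\|_2\le\|\mathbf f^j\|_1$, and $\sum_j\|\mathbf f^j\|_2\le[\mathbf f]$.

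Let $\mathbf h'$ consist of the $k$ coordinates of $W_0\mathbf f$ of largest modulus, and let $\mathbf h''$ be the rest. Summing over blocks gives $\|\mathbf h'\|_2\le\delta_0[\mathbf f]$. Moreover, $\|\mathbf h'\|_1\le\sqrt2\|\mathbf h'\|_2$ and $\|\mathbf h''\|_\infty\le\|\mathbf h'\|_2$. Take $\delta=4\delta_0$. ∎

### S1.2 Decomposition of the state

Put $\boldsymbol\sigma=\operatorname{sign}(\mathbf a)$ and $\boldsymbol\theta=W_0\boldsymbol\sigma$. The vector $\boldsymbol\theta$ has law $\mathcal N(0,g^2I)$ and is independent of $(\mathbf a,M)$. The rows $\zeta_i$ of

$$Z=\big(K\sqrt N\mathbf a,\ \boldsymbol\theta,\ \sqrt NM\big)$$

are therefore independent and identically distributed Gaussian vectors. On a regular trial, the drive

$$\mathbf p(t)=\big(s(t),\,1-e^{-t},\,\mathbf v(t)\big)$$

lies in the compact convex set $\Pi=[1,7]\times[0,1]\times\{|\mathbf v|\le U\}$. Differentiation verifies the exact decomposition

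$$\mathbf x=Z\mathbf p+W_0\boldsymbol\psi+\mathbf e,\qquad \dot{\boldsymbol\psi}=-\boldsymbol\psi+\phi(\mathbf x)-\boldsymbol\sigma,\qquad \boldsymbol\psi(0)=0. \tag{S1}$$

Here $\mathbf e$ is the perturbation filtered by the leak, so $\operatorname{rms}(\mathbf e)\le\varepsilon_1$. We always take $\varepsilon_1\le1/(2K)$, so that $[\mathbf e]\le1$.

Define $\boldsymbol\psi_*(\mathbf p)=\phi(Z\mathbf p)-\boldsymbol\sigma$. For $\mathbf p\in\Pi$, the $i$th entries of $|\boldsymbol\psi_*(\mathbf p)|$ and $\phi'(Z\mathbf p)$ are at most

$$4\exp\big(-2K\sqrt N|a_i|+2|\theta_i|+2U\sqrt N|M_{i\cdot}|\big).$$

The first two moments of this bound are at most $C/K$. By the law of large numbers, with high probability,

$$[\boldsymbol\psi_*(\mathbf p)]\le C_0,\qquad[\phi'(Z\mathbf p)]\le C_0,\qquad[Z(\mathbf p-\tilde{\mathbf p})]\le C_K|\mathbf p-\tilde{\mathbf p}| \tag{S2}$$

for all $\mathbf p,\tilde{\mathbf p}\in\Pi$. The constant $C_0$ does not depend on $K$.

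### S1.3 Contraction

Let $C_1=e^2C_0+2$, and take $K$ so large that $C_1(C_0+2)\delta\le1/2$. Consider the convex set of states $\mathbf x=Z\mathbf p+W_0\boldsymbol\psi+\mathbf e$ with $\mathbf p\in\Pi$, $[\boldsymbol\psi]\le C_0+2$ and $[\mathbf e]\le1$.

Split $W_0\boldsymbol\psi$ by Lemma S1. Since $|\phi''|\le1$ and $\phi'(x+h)\le e^{2|h|}\phi'(x)$, we have, entrywise,

$$\phi'(\mathbf x)\le e^2\phi'(Z\mathbf p)+|\mathbf h'+\mathbf e|.$$

Thus $[\phi'(\mathbf x)]\le C_1$ on this set. For two states in the set, $\phi(\mathbf x)-\phi(\tilde{\mathbf x})=\mathbf D(\mathbf x-\tilde{\mathbf x})$, where the vector $\mathbf D$ averages $\phi'$ along the segment between them. It satisfies $0\le D_i\le1$ and $[\mathbf D]\le C_1$. Applying Lemma S1 to $\boldsymbol\psi-\tilde{\boldsymbol\psi}$ gives

$$[\phi(\mathbf x)-\phi(\tilde{\mathbf x})]\le C_K|\mathbf p-\tilde{\mathbf p}|+C_1\delta[\boldsymbol\psi-\tilde{\boldsymbol\psi}]+[\mathbf e-\tilde{\mathbf e}]. \tag{S3}$$

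Take $\tilde{\mathbf x}=Z\mathbf p$. As long as $[\boldsymbol\psi]\le C_0+2$, we obtain $[\phi(\mathbf x)-\boldsymbol\sigma]\le C_0+3/2$. By (S1) and continuity,

$$[\boldsymbol\psi(t)]\le(1-e^{-t})(C_0+3/2) \tag{S4}$$

throughout every regular trial. In particular, (S3) always applies.

## S2 Proof of Proposition 2

### S2.1 Tuning curves

**Lemma S2.** *As $\beta$ ranges over continuous, compactly supported functions, each of the three families*

$$\int\beta(\zeta)\phi(\zeta\cdot\mathbf p)\,d\zeta,\qquad\int\beta(\zeta)\phi'(\zeta\cdot\mathbf p)\,d\zeta,\qquad\int\beta(\zeta)\big(\phi(\zeta\cdot\mathbf p)-\operatorname{sign}\zeta^{(1)}\big)\,d\zeta$$

*is dense in $C(\Pi)$. Here $\zeta^{(1)}$ is the first coordinate of $\zeta$.*

*Proof.* We argue by duality, as in [20]. Let a finite signed measure $\mu$ on $\Pi$ annihilate one of the families, and let $\check\mu$ be its reflection through the origin. The two measures have disjoint supports, because $s\ge1$ on $\Pi$.

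For the first family, $\int\phi(\zeta\cdot\mathbf p)\,d\mu=0$ for all $\zeta$. Every odd Taylor coefficient of $\tanh$ is nonzero, so all moments of $\mu$ of odd degree vanish. Hence $\mu=\check\mu$, which forces $\mu=0$.

For the second family, all moments of even degree vanish. Hence $\mu=-\check\mu$, and again $\mu=0$.

For the third family, $\int\phi(\zeta\cdot\mathbf p)\,d\mu=\mu(\Pi)\operatorname{sign}\zeta^{(1)}$ almost everywhere. The left side is continuous in $\zeta$, so $\mu(\Pi)=0$ and the first case applies. ∎

### S2.2 Existence of a readout

**Lemma S3.** *Fix a functional (5) and $\nu>0$. For every sufficiently large $K$, with high probability there is a vector $\mathbf w^*$ with $|\mathbf w^*|\le C_K$ whose readout is within $\nu$ of $\mathcal T$ on every unperturbed regular trial.*

*Proof.* Regard $A_j$ and $G_j$ as functions on $\Pi$. Use Lemma S2 to approximate:

- $A_0$ by a member $\hat A_0$ of the first family, with density $\beta_0$;
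- each $A_j$, $j\ge1$, by a member $\hat A_j$ of the second, with density $\beta_j$;
- each $G_j$ by a member $\hat G_j$ of the third, with density $\chi_j$.

The exponential filter has mass at most one. We can therefore make the resulting functional $\hat{\mathcal T}$ differ from $\mathcal T$ by at most $\nu/2$ on all regular trials. These choices do not depend on $K$.

*Construction.* Let $\varrho$ be $K$ times the probability density of $\zeta_i$. On compact sets, $\varrho$ is bounded above and away from zero, uniformly in $K$. Define vectors $\boldsymbol\beta_j$ and $\boldsymbol\chi_j$ with entries $(\beta_j/\varrho)(\zeta_i)$ and $(\chi_j/\varrho)(\zeta_i)$. For fixed $\mathbf p$, the law of large numbers gives

$$\langle\boldsymbol\beta_0,\phi(Z\mathbf p)\rangle\to\hat A_0(\mathbf p),\quad\langle\boldsymbol\beta_j,\phi'(Z\mathbf p)\rangle\to\hat A_j(\mathbf p),\quad\langle\boldsymbol\chi_j,\boldsymbol\psi_*(\mathbf p)\rangle\to\hat G_j(\mathbf p). \tag{S5}$$

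Let $\boldsymbol\theta'$ be an independent copy of $\boldsymbol\theta$, and put

$$\tilde W=W_0+(\boldsymbol\theta'-\boldsymbol\theta)\boldsymbol\sigma^T/N.$$

This resamples the action of $W_0$ on $\boldsymbol\sigma$. Hence $\tilde W$ has the law of $W_0$ and is independent of $Z$. Define

$$\mathbf b=\boldsymbol\beta_0+\sum_{j=1}^J\lambda_j\,\boldsymbol\beta_j\operatorname{sign}(\tilde W\boldsymbol\chi_j),\qquad\lambda_j=\frac{\sqrt{\pi K/2}}{g}\,\|\boldsymbol\chi_j\|_2,\qquad\mathbf w^*=\frac K{\sqrt N}\mathbf b.$$

The readout of $\mathbf w^*$ is $\langle\mathbf b,\phi(\mathbf x)\rangle$. With high probability $\|\boldsymbol\chi_j\|_2\le C$. Also, $b_i$ vanishes unless $\zeta_i$ lies in a fixed compact set, an event of probability at most $C/K$. Thus, with high probability,

$$\|\mathbf b\|_\infty+\|\mathbf b\|_1+\langle|\mathbf b|,|\boldsymbol\theta-\boldsymbol\theta'|\rangle\le C\sqrt K,\qquad|\mathbf w^*|\le CK. \tag{S6}$$

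*Expansion.* Write $\boldsymbol\psi=\boldsymbol\psi^0+\boldsymbol\psi^1$, where

$$\boldsymbol\psi^0(t)=\int_0^te^{-(t-t')}\boldsymbol\psi_*(\mathbf p(t'))\,dt'.$$

By (S2)–(S4), $[\boldsymbol\psi^0]\le C_0$ and $[\boldsymbol\psi^1]\le C\delta$. We expand $\phi(\mathbf x)$ around $Z\mathbf p$ and estimate three errors using Lemma S1 and (S6).

1. With $W_0\boldsymbol\psi=\mathbf h'+\mathbf h''$, the Taylor remainder contributes at most $\|\mathbf b\|_\infty\|\mathbf h'\|_2^2+\|\mathbf b\|_1\|\mathbf h''\|_\infty^2\le C\sqrt K\delta^2$.
2. Dropping $\boldsymbol\psi^1$ from the linear term costs at most $(\|\mathbf b\|_\infty+\|\mathbf b\|_1)\,\delta[\boldsymbol\psi^1]\le C\sqrt K\delta^2$.
3. Replacing $W_0$ by $\tilde W$ costs at most $C/\sqrt K$, because $|\boldsymbol\sigma^T\boldsymbol\psi^0|/N\le C_0/K$.

Consequently, uniformly over trials and times,

$$\langle\mathbf b,\phi(\mathbf x(t))\rangle=S_0(\mathbf p(t))+\int_0^te^{-(t-t')}S_1(\mathbf p(t),\mathbf p(t'))\,dt'+O\Big(\frac{\log K}{\sqrt K}\Big), \tag{S7}$$

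where

$$S_0(\mathbf p)=\langle\mathbf b,\phi(Z\mathbf p)\rangle,\qquad S_1(\mathbf p,\mathbf p')=\langle\mathbf b\,\phi'(Z\mathbf p),\tilde W\boldsymbol\psi_*(\mathbf p')\rangle.$$

*Self-averaging.* Condition on $Z$. The rows of $\tilde W$ are independent, and $(\tilde W\mathbf f)_i$ and $(\tilde W\mathbf h)_i$ have covariance $g^2\langle\mathbf f,\mathbf h\rangle/K$. Gaussian regression gives

$$\mathbb E\big[\lambda_j\operatorname{sign}((\tilde W\boldsymbol\chi_j)_i)\,(\tilde W\mathbf f)_i\,\big|\,Z\big]=\langle\boldsymbol\chi_j,\mathbf f\rangle$$

for every $\mathbf f$ determined by $Z$. The conditional means of $S_0$ and $S_1$ are therefore

$$\langle\boldsymbol\beta_0,\phi(Z\mathbf p)\rangle\qquad\text{and}\qquad\sum_{j=1}^J\langle\boldsymbol\beta_j,\phi'(Z\mathbf p)\rangle\,\langle\boldsymbol\chi_j,\boldsymbol\psi_*(\mathbf p')\rangle.$$

Both are sums over independent rows and have conditional variance at most $C_K/N$. By (S5), $S_0(\mathbf p)\to\hat A_0(\mathbf p)$ and $S_1(\mathbf p,\mathbf p')\to\sum_j\hat A_j(\mathbf p)\hat G_j(\mathbf p')$ in probability.

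With high probability $\|\tilde W\|\le3g$, and then both functions are $C_K$-Lipschitz. A finite net makes the convergence uniform on $\Pi$ and $\Pi^2$. Hence (S7) differs from $\hat{\mathcal T}$ by at most $C\log K/\sqrt K+o(1)$. This is below $\nu/2$ when first $K$ and then $N$ are large. ∎

### S2.3 A finite training set

Fix $K$ so that Lemma S3 applies to all the given functionals, and let $B_0$ bound the norms of their readouts.

Compare two regular trials of durations $t$ and $\tilde t$, the first of which may be perturbed. Align them at their ends. Given $T_1>0$, let $T=\min(t,\tilde t,T_1)$, and let $\Delta$ be the largest distance between their drives during the last $T$ time units.

Because $C_1\delta\le1/2$, equations (S1) and (S3) contract differences in $\boldsymbol\psi$ at rate $1/2$. The final rates thus satisfy

$$[\phi(\mathbf x)-\phi(\tilde{\mathbf x})]\le C_K(\Delta+\varepsilon_1)+e^{-T/2}\big[\boldsymbol\psi(t-T)-\tilde{\boldsymbol\psi}(\tilde t-T)\big].$$

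By (S4), the last term is at most $C(e^{-T_1/2}+|e^{-t/2}-e^{-\tilde t/2}|)$. The targets (5) satisfy an estimate of the same form, with a modulus of continuity applied to $\Delta$.

Extend each drive to negative times as a constant. The drives are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, their last $T_1$ time units, together with the number $e^{-t/2}$, form a totally bounded set.

Choose $T_1$ large, $\varepsilon_1$ small and a sufficiently fine finite net. We obtain a deterministic finite set of unperturbed trials such that every regular trial, perturbed or not, has a partner in this set with

$$2B_0\operatorname{rms}\big(\phi(\mathbf x)-\phi(\tilde{\mathbf x})\big)+|\mathcal T-\tilde{\mathcal T}|\le\nu \tag{S8}$$

for each of the given functionals. This is the training set.

### S2.4 Gradient flow

The loss (4) separates over readouts. The part $L_i$ belonging to $\mathbf w_i$ is convex and $C^1$, and it vanishes at the vector $\mathbf w_i^*$ of Lemma S3. Convexity gives

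$$\frac{d}{d\tau}\tfrac12|\mathbf w_i-\mathbf w_i^*|^2\le-L_i.$$

Since $\mathbf w_i(0)=0$ and $L_i$ is nonincreasing, we obtain $|\mathbf w_i|\le2B_0$ and $L_i(\tau)\le B_0^2/(2\tau)$.

For $\tau\ge\tau_0=B_0^2/(2\nu^2)$, every training error is at most $2\nu$. By (S8), the error on every regular trial is at most $3\nu$. ∎

## S3 Proof of Proposition 3

The proof is an averaging argument [21], carried out one period at a time. Let $D$ bound the $\varepsilon'$-trajectories, and put $\mathcal B=\{|\mathbf Y|\le D,\ |\mathbf v|\le U\}$. Let $\mathcal K$ be a ball around zero so small that $|\mathbf k\cdot(1,\mathbf Y,\mathbf v)|\le1/4$ for $\mathbf k\in\mathcal K$ and $(\mathbf Y,\mathbf v)\in\mathcal B$.

**Choice of $\mathbf k$ and $\mathbf G$.** The functions $2/(1-q^2)$, with $q=\mathbf k\cdot(1,\mathbf Y,\mathbf v)$ and $\mathbf k\in\mathcal K$, span a dense subspace of $C(\mathcal B)$. Indeed, expanding in $\mathbf k$ shows that an annihilating measure annihilates all even powers of affine functions. These powers span all polynomials.

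We can therefore choose finitely many $\mathbf k_l\in\mathcal K$ and vectors $\boldsymbol\gamma_l$ such that, with $q_l=\mathbf k_l\cdot(1,\mathbf Y,\mathbf v)$,

$$\Big|\frac1{2\pi+4}\sum_l\boldsymbol\gamma_l\frac2{1-q_l^2}-\mathbf Y-H(\mathbf Y,\mathbf v)\Big|\le\frac{\varepsilon'}4\quad\text{on }\mathcal B. \tag{S9}$$

Take disjoint closed intervals $I_l\subset(3,5)$. Let $\mathbf k:\mathbb R\to\mathcal K$ be Lipschitz, equal to $\mathbf k_l$ on $I_l$, and supported in a subset of $(3,5)$ of total length $\ell$. Let $\mathbf G$ be Lipschitz and supported in $\bigcup_lI_l$, with $\int_{I_l}\mathbf G\,ds=\boldsymbol\gamma_l$. The length $\ell$ can be as small as we wish.

**The frozen oscillator.** Fix $(\mathbf Y,\mathbf v)\in\mathcal B$ and write $q(s)=\mathbf k(s)\cdot(1,\mathbf Y,\mathbf v)$. In the fast time $\omega t$, the leading part of (6) is

$$s'=c+q(s),\qquad c'=-r(s).$$

Since $rq=0$, this system conserves $E=c^2+r(s)^2$. For $E\in[1/2,3/2]$, the level set is one periodic orbit. It crosses $[3,5]$ once in each direction, with speeds $\sqrt E\pm q(s)$. On each side it makes a harmonic half-turn of duration $\pi$.

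The period and the required integrals over fast time are

$$T=2\pi+\int_3^5\frac{2\sqrt E}{E-q(s)^2}\,ds\le17,$$

$$\oint\mathbf G=\sum_l\boldsymbol\gamma_l\frac{2\sqrt E}{E-q_l^2},\qquad\oint r\big(r-\tfrac43r^3\big)=\pi E(1-E).$$

As $\ell\to0$ and $E\to1$, the period tends to $2\pi+4$, uniformly on $\mathcal B$. By (S9), we can fix $\ell$ and $\vartheta\in(0,1/4]$ such that

$$\Big|\frac1T\oint\mathbf G-\mathbf Y-H(\mathbf Y,\mathbf v)\Big|\le\frac{\varepsilon'}2\qquad\text{whenever }|E-1|\le2\vartheta. \tag{S10}$$

Set $\Lambda=70/\vartheta$. Only $\omega$ remains to be chosen. The constants in $O(\cdot)$ below are independent of $\omega$, $\mathbf v$, $n$ and time.

**Induction over periods.** Suppose that at time $t_j$ we have $|E_j-1|\le2\vartheta$ and $|\mathbf Y_j|\le D$. This holds at $t_0=0$, where $E=1$. Let $T_j$ be the period of the frozen orbit through the current state, and put $t_{j+1}=t_j+T_j/\omega$.

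In fast time, (6) is an $O(1/\omega)$ perturbation of the frozen system on an interval of length at most 17. By Gronwall's inequality, the solution exists on $[t_j,t_{j+1}]$ and stays within $O(1/\omega)$ of the frozen solution. For large $\omega$, this gives $E<4$ throughout, and hence $s\in[1,7]$.

The exact equation for $E$ is

$$\dot E=2\Lambda r\big(r-\tfrac43r^3\big)-2c^2+2rn.$$

The last two terms together have modulus at most 12. Therefore

$$E_{j+1}-E_j=\frac{2\pi\Lambda E_j(1-E_j)+\rho_j}\omega+O(\omega^{-2}),\qquad|\rho_j|\le12\cdot17=204.$$

If $\vartheta\le|E_j-1|\le2\vartheta$, the first term in the numerator has modulus at least $70\pi>204$. For large $\omega$, the step then points toward $E=1$. Every step also has modulus at most $\vartheta$ for large $\omega$. In all cases, $|E_{j+1}-1|\le2\vartheta$.

Similarly, (S10) gives

$$\Big|\frac{\mathbf Y_{j+1}-\mathbf Y_j}{t_{j+1}-t_j}-H(\mathbf Y_j,\mathbf v(t_j))\Big|\le\frac{\varepsilon'}2+O(1/\omega).$$

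For large $\omega$, the piecewise linear interpolant $\bar{\mathbf Y}$ of the points $\mathbf Y_j$ is thus an $\varepsilon'$-trajectory on $[0,t_{j+1}]$. By hypothesis, $|\mathbf Y_{j+1}|\le D$. This closes the induction.

Finally, $t_j\to\infty$ because $T_j\ge2\pi$, and $|\mathbf Y-\bar{\mathbf Y}|=O(1/\omega)\le\varepsilon'$ at all times. ∎

## S4 Proof of Theorem 1

We may assume $\varepsilon\le\min(\varepsilon_0,1)$. Let $D$ bound the $\varepsilon_0$-trajectories of the task.

**Recovering the input.** Proposition 3 concerns systems driven by $\mathbf v$, whereas the task is driven by $\mathbf u$. For small $\mu\in(0,1)$, let $\mathbf Y=(\bar{\mathbf y},\bar{\mathbf v})$ and define $H$ by

$$\dot{\bar{\mathbf y}}=f(\bar{\mathbf y})+F(\bar{\mathbf y})\Big(\bar{\mathbf v}+\frac{\mathbf v-\bar{\mathbf v}}\mu\Big),\qquad\dot{\bar{\mathbf v}}=\frac{\mathbf v-\bar{\mathbf v}}\mu.$$

Along an exact solution, the expression in parentheses equals the solution $\hat{\mathbf u}$ of

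$$\mu\dot{\hat{\mathbf u}}=\mathbf u-\hat{\mathbf u},\qquad\hat{\mathbf u}(0)=0,$$

which satisfies $|\hat{\mathbf u}|\le U$. Along an $\varepsilon'$-trajectory, $\bar{\mathbf v}$ differs from its exact value by at most $\mu\varepsilon'$. The expression in parentheses then differs from $\hat{\mathbf u}$ by at most $\varepsilon'$.

Put $\mathbf y=\bar{\mathbf y}+\mu F(\bar{\mathbf y})\hat{\mathbf u}$. While $|\bar{\mathbf y}|\le D+1$, differentiation gives

$$\dot{\mathbf y}=f(\mathbf y)+F(\mathbf y)\mathbf u+O(\mu+\varepsilon'),\qquad|\mathbf y-\bar{\mathbf y}|=O(\mu).$$

Choose $\mu$ and $\varepsilon'\le\varepsilon/3$ so that both errors are at most $\varepsilon/3$. Then $\mathbf y$ is an $\varepsilon$-trajectory of the task, so $|\mathbf y|\le D$ and $|\bar{\mathbf y}|$ never reaches $D+1$. All $\varepsilon'$-trajectories of $H$ are therefore uniformly bounded. Proposition 3 applies, with $\mathcal V$ the set of filtered admissible inputs.

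**Choice of targets.** Take the system (6) given by Proposition 3. Use the functionals

$$\mathcal T_0=s+\Phi,\qquad\mathcal T_i=Y_i\quad(1\le i\le d),$$

where $c$ and $\mathbf Y$ are the exponential filters of $-\omega r(s)$ and $\mathbf G(s)$.

For paths with $s\in[1,7]$, these filters are uniformly bounded, and so is $\Phi$. Let $\Lambda_1=1+\sup|\Phi|$ and $\nu=\varepsilon/(9\sqrt d)$, and apply Proposition 2. Since $|\mathbf a|\le2$ with high probability, the norm bounds hold with $B=4KB_0$.

**Closing the loop.** The closed-loop trajectory coincides with the teacher-forced trial whose teacher is its own signal $z_0$. Put $n=z_0-\mathcal T_0$. This function is continuous, and $(s,c,\mathbf Y)$ solves (6) with this $n$. The trial of duration zero gives $|n(0)|\le3\nu\le1/3$.

Suppose $|n|\le1$ on $[0,t]$. Apply Proposition 3 with $n$ extended by zero after $t$. It gives $s\in[1,7]$ on $[0,t]$, and hence $|\dot s|\le\Lambda_1$. The trial up to time $t$ is thus regular, and Proposition 2 gives $|n(t)|\le1/3$.

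By continuity, $|n|$ never reaches 1. Both propositions therefore hold for all time, and

$$|\mathbf z(t)-\mathbf y(t)|\le3\nu\sqrt d+\varepsilon'+\varepsilon/3\le\varepsilon.\qquad∎$$

## S5 Analog working memory

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^d$ to a vector space of dimension at most $d-1$ takes equal values at some pair $\pm\boldsymbol\xi$. If the network stores $d$ values, the outputs for such a pair differ by at least $2(1-\varepsilon)$.

For arbitrary weights, the state can be written as

$$\mathbf x=e^{-t}\mathbf x(0)+\sqrt NM\mathbf v+(W_0+\Delta W)\boldsymbol\Psi,\qquad\dot{\boldsymbol\Psi}=-\boldsymbol\Psi+\phi(\mathbf x),\qquad\boldsymbol\Psi(0)=0. \tag{S11}$$

Here $\operatorname{rms}(\boldsymbol\Psi)\le1$ and $|\mathbf v(t)|\le e^{1-t}$.

### S5.1 Proof of Theorem 4

(a) If the rank is below $d$, apply Borsuk–Ulam to $\boldsymbol\xi\mapsto\Delta W\boldsymbol\Psi(t)$. By (S11), the two outputs differ by at most $2\|V\|\|M\|e^{1-t}$. For large $t$, this is less than $2(1-\varepsilon)$, a contradiction.

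(b) We use the standard estimate for the contraction of volumes [22]. The map $\boldsymbol\xi\mapsto\mathbf z(t)$ is $C^1$ and within $\varepsilon$ of the identity. By Brouwer's theorem, its image contains the ball of radius $1-\varepsilon$. At every $t\ge1$, its Jacobian determinant therefore has modulus at least $(1-\varepsilon)^d$ somewhere.

Let $X=\partial\mathbf x/\partial\boldsymbol\xi$. The determinant above is at most a constant times $\det(X^TX)^{1/2}$. For $t>1$,

$$\dot X=(-I+W\mathcal D)X,\qquad\mathcal D=\operatorname{diag}\phi'(\mathbf x).$$

If $X(1)$ is rank deficient, so is $X(t)$. Otherwise, let $P$ be the orthogonal projection onto the range of $X$, and let $\Sigma$ be the sum of the $d$ largest singular values of $\Delta W$. Since $\|\mathcal D\|\le1$,

$$\frac d{dt}\log\det(X^TX)^{1/2}=\operatorname{Tr}\big[P(-I+W\mathcal D)\big]\le-d+d\|W_0\|+\Sigma.$$

If the right side were negative, the Jacobian determinant would tend to zero uniformly in $\boldsymbol\xi$. Hence $\Sigma\ge(1-\|W_0\|)d$.

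(c) Apply Borsuk–Ulam to $\boldsymbol\xi\mapsto\Delta W\phi(\mathbf x(t))$, and call the two states $\mathbf x_\pm$. Subtracting their equations gives

$$\operatorname{rms}(\dot{\mathbf x}_+-\dot{\mathbf x}_-)\ge(1-\|W_0\|)\operatorname{rms}(\mathbf x_+-\mathbf x_-)\ge(1-\|W_0\|)\frac{2(1-\varepsilon)}{\|V\|}.$$

At least one of the two speeds is half this value or more. ∎

### S5.2 Proof of Theorem 5

Condition on $(\Delta W,M,V,\mathbf x(0))$. Fix $t\ge1$ such that $2B^2e^{1-t}\le1-\varepsilon$. For a standard Gaussian vector $\boldsymbol\eta$, define

$$\bar{\mathbf z}(\mathbf h,\lambda)=V^T\,\mathbb E\,\phi(\mathbf h+\lambda\boldsymbol\eta)/\sqrt N.$$

This function is $B$-Lipschitz in $\lambda$ and, for the rms norm, in $\mathbf h$. Put $\mathbf h_0=e^{-t}\mathbf x(0)+\sqrt NM\mathbf v(t)$. We claim that

$$\sup_{\boldsymbol\xi}\Big|\mathbf z(t)-\bar{\mathbf z}\big(\mathbf h_0+\Delta W\boldsymbol\Psi(t),\ g\operatorname{rms}\boldsymbol\Psi(t)\big)\Big|\to0\quad\text{in probability}. \tag{S12}$$

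All estimates below are uniform in the conditioned parameters.

With high probability $\|W_0\|\le3g$. On this event, all terms in (S12) are Lipschitz in $\boldsymbol\xi$, uniformly in $N$, so it suffices to treat a fixed $\boldsymbol\xi$. On the same event, the $m$-step Euler scheme $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_m$ for (S11) has rms error $O(1/m)$, uniformly in $N$. It thus suffices to prove the claim for this scheme with fixed $m\ge t$.

We use Gaussian conditioning, as in [23]. The vector $\boldsymbol\Psi_1$ is deterministic, and $\boldsymbol\Psi_{j+1}$ is determined by $\boldsymbol\Psi_j$ and $W_0\boldsymbol\Psi_j$. Gram–Schmidt orthogonalization, completed by a fixed rule at degenerate steps, gives orthonormal vectors $\mathbf o_j$ with $\boldsymbol\Psi_j\in\operatorname{span}(\mathbf o_1,\dots,\mathbf o_j)$. Each $\mathbf o_j$ is determined by $W_0\mathbf o_1,\dots,W_0\mathbf o_{j-1}$.

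Given these earlier products, $W_0$ retains its Gaussian law on the orthogonal complement of $\mathbf o_1,\dots,\mathbf o_{j-1}$. The vectors $\boldsymbol\eta_j=\sqrt NW_0\mathbf o_j/g$ are therefore independent standard Gaussian vectors, and

$$W_0\boldsymbol\Psi_m=\sum_j\alpha_j\boldsymbol\eta_j,\qquad|\boldsymbol\alpha|=g\operatorname{rms}(\boldsymbol\Psi_m)\le g.$$

For deterministic $\boldsymbol\alpha$ and $\boldsymbol\kappa\in\operatorname{range}\Delta W$, the vector

$$V^T\phi\Big(\mathbf h_0+\boldsymbol\kappa+\sum_j\alpha_j\boldsymbol\eta_j\Big)\Big/\sqrt N$$

has mean $\bar{\mathbf z}(\mathbf h_0+\boldsymbol\kappa,|\boldsymbol\alpha|)$ and total variance at most $dB^2/N$. With high probability it is Lipschitz in $(\boldsymbol\alpha,\boldsymbol\kappa)$, uniformly in $N$. The set $|\boldsymbol\alpha|\le g$, $\operatorname{rms}(\boldsymbol\kappa)\le B$ has dimension at most $m+d$. A finite net makes the concentration uniform on this set, so we may insert the random values of $\boldsymbol\alpha$ and $\boldsymbol\kappa=\Delta W\boldsymbol\Psi_m$. This proves (S12).

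The map $\boldsymbol\xi\mapsto(\Delta W\boldsymbol\Psi(t),\operatorname{rms}\boldsymbol\Psi(t))$ takes values in a space of dimension at most $d-1$. By Borsuk–Ulam and (S12), the outputs for some antipodal pair differ by at most $2B^2e^{1-t}+o(1)$. With high probability this is less than $2(1-\varepsilon)$. ∎

### S5.3 Proof of Corollary 6

The lower bounds follow from Theorem 4(a), Theorem 5 and Theorem 4(b). For the upper bounds, let $\lambda=\varepsilon/(3\sqrt d)$ and consider the task

$$\dot y_i=u_i-\lambda\sin(2\pi y_i/\lambda),\qquad i=1,\dots,d,$$

with the pulse inputs of Section 4.

Every $(\lambda/2)$-trajectory satisfies $|y_i(1)-\xi_i|\le3\lambda/2$. After the pulse, it cannot cross a level $\lambda(j+1/4)$ upward or a level $\lambda(j-1/4)$ downward, for any integer $j$. Hence $|y_i(t)-\xi_i|\le5\lambda/2$ for all $t\ge1$, and the task is bounded. For $g>0$, Theorem 1 with accuracy $\lambda/2$ gives a rank-one network with storage error at most $3\lambda\sqrt d=\varepsilon$.

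For $g=0$, we use the usual low-rank construction [3]. Take $\mathbf x(0)=0$ and $\Delta W=MQ^T$ with $Q\in\mathbb R^{N\times d}$. Then $\mathbf x=\sqrt NM\mathbf y$, where

$$\dot{\mathbf y}=-\mathbf y+Q^T\phi(\sqrt NM\mathbf y)/\sqrt N+\mathbf u.$$

On a ball centered at zero, the proof of Lemma S2 shows that the first family is dense in the odd continuous functions. By the uniform law of large numbers used in Section S2.2, readouts of bounded norm approximate any such function with high probability.

On the ball $|\mathbf y|\le3$, choose $Q$ to approximate the function with coordinates $y_i-\lambda\sin(2\pi y_i/\lambda)$, and choose $V$ to approximate $\mathbf y$, both within $\lambda/2$. By the estimates above, $\mathbf y$ never leaves this ball, and the storage error is again at most $\varepsilon$. The rank of $\Delta W$ is at most $d$. ∎
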